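# Two-Level Convergence to the Shared Subspace in a Single Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two-level convergence theorem of Kaushik, Chaudhari, Vaidya, Chellappa and Yuille, which bounds the error of a shared subspace estimated from finitely many imperfectly learned tasks. The original proof relies on McDiarmid's inequality and the operator-norm Davis–Kahan theorem. Neither is needed if every error is measured in the Hilbert–Schmidt norm. Concentration then follows from the convexity of $\cosh\sqrt s$, and the subspace bound from a weighted sum of eigenvalues and the Cauchy–Schwarz inequality. We keep the original assumptions and constants, and obtain both conclusions in the stronger norm.

## 1 Introduction

We show that the estimation guarantee accompanying the Universal Weight Subspace Hypothesis (Kaushik et al., 2025, Theorem 3.7) can be proved from first principles in about a page. The guarantee concerns $T$ random tasks whose predictors are known only approximately. It states that their second-moment operator and its leading eigenspace can be recovered up to a sampling error of order $T^{-1/2}$ and an averaged per-task error, with no dependence on the dimension.

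Earlier arguments for bounds of this kind typically pair a concentration theorem with a perturbation theorem (Zwald & Blanchard, 2005; Hallgren, 2021). Kaushik et al. use the inequality of McDiarmid (1989) to bound the sampling error in the Hilbert–Schmidt norm. They then weaken this to an operator-norm bound and invoke Davis & Kahan (1970).

Our starting point is that this change of norm is what makes the last step hard. The per-task error obeys the same bound in both norms, so the change can be omitted. An inner product is then available, and the elementary variational argument of Vu & Lei (2013) and Reiss & Wahl (2020) gives exactly the required constant.

Section 2 states the results and Section 3 compares the proofs. Appendix A contains the entire argument, and Appendix B covers related work and limitations. Our contributions are: (1) a proof of the full theorem that quotes no concentration or perturbation result; (2) within it, a treatment of the sampling error that is as short as the textbook proof of the scalar Hoeffding inequality; and (3) Hilbert–Schmidt versions of both conclusions. The two lemmas below are known inequalities, and we prove both in full.

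## 2 Hilbert–Schmidt Analysis of Shared-Subspace Estimation

**Setup.** We work in a real separable Hilbert space $\mathcal H$ and write $a\otimes b$ for the operator $g\mapsto\langle b,g\rangle a$. The Hilbert–Schmidt operators on $\mathcal H$ form a separable Hilbert space under $\langle A,A'\rangle_{HS}=\sum_i\langle Ae_i,A'e_i\rangle$, where $(e_i)$ is any orthonormal basis. Directly from this definition,
$$
\|A\|_{\mathrm{op}}\le\|A\|_{HS},\qquad \|a\otimes b\|_{HS}=\|a\|\,\|b\|,\qquad \langle A,a\otimes a\rangle_{HS}=\langle a,Aa\rangle .
$$
There are $T$ i.i.d. tasks. Task $t$ has a true predictor $f_t^\star\in\mathcal H$ and a predictor $\hat f_t\in\mathcal H$ learned from $n_t$ samples.

**Definition 2.1 (Task operators and projectors).** Set
$$
\mathcal S:=\mathbb E[f_t^\star\otimes f_t^\star],\qquad
\hat{\mathcal S}:=\frac1T\sum_{t=1}^T f_t^\star\otimes f_t^\star,\qquad
\tilde{\mathcal S}:=\frac1T\sum_{t=1}^T \hat f_t\otimes\hat f_t .
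$$
Fix $1\le k<\dim\mathcal H$. Let $A$ be a positive semi-definite Hilbert–Schmidt operator with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. A *top-$k$ projector* of $A$ is the orthogonal projector onto the span of orthonormal eigenvectors for $\lambda_1(A),\dots,\lambda_k(A)$, with ties broken arbitrarily. Let $P_k$ and $\tilde P_k$ be top-$k$ projectors of $\mathcal S$ and $\tilde{\mathcal S}$, and put $\gamma_k:=\lambda_k(\mathcal S)-\lambda_{k+1}(\mathcal S)$.

The assumptions are those of Kaushik et al. (2025).

**Assumption 2.2 (Bounded predictors).** There is a constant $B>0$ with $\|f_t^\star\|\le B$ almost surely.

**Assumption 2.3 (Per-task accuracy).** For every $t$ and $\delta_t\in(0,1)$, the bound $\|\hat f_t-f_t^\star\|\le\eta_t=\eta_t(n_t,\delta_t)$ fails with probability at most $\delta_t$.

The proof uses one probabilistic lemma and one deterministic lemma (proofs in Appendix A.1).

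**Lemma 2.4 (Averages of bounded vectors).** Let $X_1,\dots,X_T$ be independent mean-zero random vectors in a real separable Hilbert space, with $\|X_t\|\le b$ almost surely for some $b>0$. For every $r>0$,
$$
\Pr\left(\Big\|\frac1T\sum_{t=1}^TX_t\Big\|\ge br\right)\le 2e^{-Tr^2/2}.
$$

**Lemma 2.5 (Curvature).** Let $P$ be a top-$k$ projector of a positive semi-definite Hilbert–Schmidt operator $A$. Every orthogonal projector $Q$ of rank $k$ satisfies
$$
\langle A,P-Q\rangle_{HS}\ \ge\ \frac{\lambda_k(A)-\lambda_{k+1}(A)}2\,\|P-Q\|_{HS}^2\ \ge\ 0 .
$$

**Theorem 2.6 (Two-level convergence).** Suppose that Assumptions 2.2 and 2.3 hold. Given $\delta\in(0,1)$, take $\delta_t=\delta/(2T)$ and define
$$
\bar\eta:=\frac1T\sum_{t=1}^T\eta_t,\qquad \overline{\eta^2}:=\frac1T\sum_{t=1}^T\eta_t^2,\qquad
\varepsilon:=3B^2\sqrt{\frac{\ln(2/\delta)}T}+2B\bar\eta+\overline{\eta^2}.
$$
With probability at least $1-\delta$,
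$$
\|\tilde{\mathcal S}-\mathcal S\|_{\mathrm{op}}\le\|\tilde{\mathcal S}-\mathcal S\|_{HS}\le\varepsilon. \tag{1}
$$
On the same event, whenever $\gamma_k>0$,
$$
\|\tilde P_k-P_k\|_{\mathrm{op}}\le\|\tilde P_k-P_k\|_{HS}\le\frac{2\varepsilon}{\gamma_k}. \tag{2}
$$

The operator-norm bounds in (1) and (2) are the theorem of Kaushik et al., with their constants $c_1=3$ and $c_2=2$. We require neither an eigengap for $\tilde{\mathcal S}$ nor that $\varepsilon$ be small.

**Why is no perturbation theory needed?** By Lemma 2.5, $P_k$ maximizes the linear function $Q\mapsto\langle\mathcal S,Q\rangle_{HS}$ over rank-$k$ projectors, and moving a distance $\rho$ away loses at least $\gamma_k\rho^2/2$. Replacing $\mathcal S$ by $\tilde{\mathcal S}$ can reward that move by at most $\varepsilon\rho$. The new maximizer therefore lies within distance $2\varepsilon/\gamma_k$ of the old one.

## 3 Discussion

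A fair comparison of proofs must include the results they quote. The table lists what each step requires in the original proof, in the standard alternatives from the literature, and here.

| Step | Kaushik et al. (2025) | Standard alternative | This paper |
|---|---|---|---|
| Sampling error | A variance computation, Jensen's inequality, a bounded-differences check, and McDiarmid's inequality (Doob martingale and Hoeffding's lemma) | The inequality of Pinelis (1994), proved by estimating second derivatives along line segments | One chord of $\cosh\sqrt s$, then Markov's inequality |
| Subspace error | A population-gap Davis–Kahan bound, quoted without proof. Its usual derivation needs a case split, Weyl's inequality and the $\sin\Theta$ theorem (Duchi et al., 2022) | The bound of Yu et al. (2015), proved through the Wielandt–Hoffman theorem and a Sylvester-type estimate | One weighted sum of eigenvalues, then Cauchy–Schwarz |

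Beyond basic Hilbert-space facts, our proof uses only Markov's inequality and the spectral theorem, which is already needed to define $P_k$. It applies unchanged in infinite dimensions.

## Appendix A

### A.1 Theoretical Analysis

**Proof of Lemma 2.4.** Put $Y_t:=(r/b)X_t$ and $M_t:=Y_1+\dots+Y_t$, with $M_0=0$. Then $\|Y_t\|\le r$, and the event to be bounded is $\{\|M_T\|\ge Tr^2\}$.

*One step.* Fix a vector $x$ and let $a:=\|x\|$. Write $\langle x,Y_t\rangle=ar\xi$, taking $\xi=0$ if $a=0$. Then $|\xi|\le1$, $\mathbb E\xi=0$, and
$$
\|x+Y_t\|^2\ \le\ a^2+2ar\xi+r^2\ =\ \frac{1+\xi}2\,(a+r)^2+\frac{1-\xi}2\,(a-r)^2 .
$$
The function $s\mapsto\cosh\sqrt s=\sum_{j\ge0}s^j/(2j)!$ has nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Applying it and taking expectations gives
$$
\mathbb E\cosh\|x+Y_t\|\ \le\ \tfrac12\cosh(a+r)+\tfrac12\cosh(a-r)\ =\ \cosh\|x\|\,\cosh r. \tag{3}
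$$

*Iteration.* Since $Y_t$ is independent of $M_{t-1}$, we may use (3) with $x=M_{t-1}$. By induction, $\mathbb E\cosh\|M_T\|\le(\cosh r)^T$. Comparing power series gives $\cosh r\le e^{r^2/2}$, and $\cosh u\ge e^u/2$ for all $u$. Markov's inequality now yields
$$
\Pr\big(\|M_T\|\ge Tr^2\big)\ \le\ \frac{(\cosh r)^T}{\cosh(Tr^2)}\ \le\ 2e^{-Tr^2/2}. \qquad\blacksquare
$$

**Proof of Lemma 2.5.** Choose an orthonormal basis $(e_i)$ of $\mathcal H$ with $Ae_i=\mu_ie_i$ whose first $k$ vectors span the range of $P$. Thus $\mu_i\ge\lambda_k(A)$ for $i\le k$, and $\mu_i\le\lambda_{k+1}(A)$ for $i>k$. The numbers $q_i:=\langle e_i,Qe_i\rangle$ lie in $[0,1]$ and sum to $\operatorname{tr}Q=k$. Hence
$$
d:=\sum_{i\le k}(1-q_i)=\sum_{i>k}q_i,\qquad \|P-Q\|_{HS}^2=2k-2\sum_{i\le k}q_i=2d .
$$
It follows that
$$
\langle A,P-Q\rangle_{HS}=\sum_{i\le k}\mu_i(1-q_i)-\sum_{i>k}\mu_iq_i\ \ge\ \big(\lambda_k(A)-\lambda_{k+1}(A)\big)\,d. \qquad\blacksquare
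$$

**Proof of Theorem 2.6.**

**(i) Error within tasks.** By Assumption 2.3 and a union bound, with probability at least $1-\delta/2$ we have $\|\hat f_t-f_t^\star\|\le\eta_t$ for all $t$. On this event, the operator
$$
\hat f_t\otimes\hat f_t-f_t^\star\otimes f_t^\star=(\hat f_t-f_t^\star)\otimes\hat f_t+f_t^\star\otimes(\hat f_t-f_t^\star)
$$
has Hilbert–Schmidt norm at most $\eta_t(B+\eta_t)+B\eta_t$. Averaging over $t$ gives
$$
\|\tilde{\mathcal S}-\hat{\mathcal S}\|_{HS}\le2B\bar\eta+\overline{\eta^2}.
$$

**(ii) Error across tasks.** The operators $X_t:=f_t^\star\otimes f_t^\star-\mathcal S$ are independent and have mean zero. Since $\mathcal S$ is positive semi-definite and $\|\mathcal S\|_{HS}\le\mathbb E\|f_t^\star\|^2\le B^2$,
$$
\|X_t\|_{HS}^2=\|f_t^\star\|^4-2\langle f_t^\star,\mathcal Sf_t^\star\rangle+\|\mathcal S\|_{HS}^2\le2B^4 .
$$
Apply Lemma 2.4 in the space of Hilbert–Schmidt operators, with $b=\sqrt2B^2$ and $r=\sqrt{2\ln(4/\delta)/T}$. With probability at least $1-\delta/2$,
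$$
\|\hat{\mathcal S}-\mathcal S\|_{HS}\le2B^2\sqrt{\frac{\ln(4/\delta)}T}\le3B^2\sqrt{\frac{\ln(2/\delta)}T},
$$
where we used $4/\delta\le(2/\delta)^2$ and $2\sqrt2<3$. The events in (i) and (ii) hold together with probability at least $1-\delta$, and the triangle inequality then gives (1).

**(iii) The subspace.** Let $D:=P_k-\tilde P_k$. Lemma 2.5, applied to $\mathcal S$ and then to $\tilde{\mathcal S}$, gives
$$
\langle\mathcal S,D\rangle_{HS}\ge\frac{\gamma_k}2\|D\|_{HS}^2,\qquad \langle\tilde{\mathcal S},-D\rangle_{HS}\ge0 .
$$
Adding these and using Cauchy–Schwarz and (1), we obtain
$$
\frac{\gamma_k}2\|D\|_{HS}^2\le\langle\mathcal S-\tilde{\mathcal S},D\rangle_{HS}\le\varepsilon\|D\|_{HS}.
$$
This proves (2). $\blacksquare$

## Appendix B

### B.1 Related Work

The model, the theorem and the split of the error through $\hat{\mathcal S}$ are due to Kaushik et al. (2025). Step (i) is their calculation carried out in the Hilbert–Schmidt norm. For exactly observed predictors the problem is kernel PCA, where Zwald & Blanchard (2005) proved dimension-free Hilbert–Schmidt bounds on eigenprojectors by a perturbation argument.

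Lemma 2.4 is a special case of Pinelis (1994, Theorem 3.5), from whom we also take the idea of tracking the hyperbolic cosine of the norm. Park & Muandet (2022, Proposition A.3) specialize his proof to Hilbert spaces. We replace the derivative estimates by the chord argument of Hoeffding (1963), applied to the squared norm. Juškevičius & Šileikis (2026) bound the even moments of a vector-valued martingale by those of a scalar Rademacher sum. Our bound on $\mathbb E\cosh\|M_T\|$ is a summed form of that comparison, and we claim no priority for it or for (3). The factor $\sqrt2$ obtained from positivity in step (ii) also appears in Hallgren (2021), who combines it with the inequalities of Pinelis and of Davis and Kahan.

Lemma 2.5 is the curvature lemma of Vu & Lei (2013), a quantitative form of Ky Fan's maximum principle. Step (iii) is the argument behind their variational $\sin\Theta$ theorem (Corollary 4.1). Reiss & Wahl (2020, Proposition 2.2 and Lemma 2.6) use the same argument in Hilbert spaces and observe that it yields Davis–Kahan-type bounds.

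### B.2 Limitations

We prove the whole two-level theorem, but we bypass the two auxiliary lemmas of Kaushik et al. and do not reprove them. Their concentration lemma has somewhat smaller constants than step (ii), an advantage that disappears when they round to $c_1=3$. Their Davis–Kahan lemma remains the appropriate tool when only an operator-norm error bound is available. Finally, like the original, Theorem 2.6 is a statement about estimation and does not imply that trained networks lie near a low-dimensional subspace.
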